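# Fair Multi-Agent Multi-Armed Bandit with One Bit of Feedback per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-agent multi-armed bandit problem, a learner seeks a distribution over $K$ arms that is fair to $N$ agents. The known algorithms for this problem read all $N$ rewards in each of the $T$ rounds. We show that one bit from one agent per round is enough. With this feedback, an efficient algorithm has Nash social welfare regret $\tilde O(\sqrt{NKT})$. If the agents' rewards may be correlated, even a learner who sees every reward cannot do better, up to logarithmic factors. If the rewards are independent and $m$ agents are polled per round, we show that the minimax regret is $\tilde\Theta(\min\{T,\sqrt{NKT/m}\})$ for all values of the parameters. A second one-bit algorithm guarantees every coalition of agents its proportional share up to $\tilde O(\sqrt{KT})$, with no dependence on $N$. The core of an arbitrarily large population can therefore be learned at the rate of a single-agent bandit.

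## 1 Introduction

A multi-armed bandit learner repeatedly chooses one of $K$ arms and sees a random reward. Her regret measures how much she loses by not knowing the reward distributions in advance.

Public decisions affect many people at once. In the multi-agent version of the problem (MA-MAB), due to Hossain, Micha and Shah (2021), each pull gives a separate reward to each of $N$ agents. Maximizing the total reward may leave a minority with nothing. The learner therefore looks for a distribution over arms that maximizes the *Nash social welfare* (NSW), the product of the agents' expected rewards. A main reason to consider this distribution fair is that it lies in the *core* (Fain, Goel and Munagala 2016). That is, no coalition could make all its members better off by controlling a share of the rounds proportional to its size.

Jones, Nguyen and Nguyen (2023) gave an efficient algorithm with regret $\tilde O(\sqrt{NKT}+NK)$. They also gave an inefficient one with regret $\tilde O(\sqrt{KT}+N^2K)$, whose analysis treats the agents' rewards as independent. Zhang, Vuong and Luo (2024) replaced the product by the geometric mean and obtained regret $\tilde O(K^{2/N}T^{1-1/N}+K)$.

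Two difficulties arise when $N$ is large. First, all these algorithms hear from every agent after every decision. Sampling a new agent in each round is not a remedy. Suppose that two thirds of the agents have mean rewards $(1/2,0)$ on two arms and the rest have $(0,1)$. The fair distribution is $(2/3,1/3)$, yet a new random agent has mean reward $1/3$ on either arm. With binary rewards, such samples cannot tell this population from its mirror image.

Second, the guarantees weaken as $N$ grows. If all means are at most $1/2$ and $N\ge\log_2T$, every algorithm has NSW regret at most $1$. For such $N$, the bound for the geometric mean is no better than linear in $T$. We therefore ask:

*How many agents must the learner listen to, and what fairness can she guarantee to an arbitrarily large population?*

**Our main contribution** is that a single yes/no answer per round suffices.

* With one poll per round, Algorithm 1 has NSW regret $\tilde O(\sqrt{NKT})$ under any dependence between the agents. In this generality, full feedback does not give a better rate. The same algorithm improves the factor $K^{2/N}$ for the geometric mean to $K^{1/N}$.
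* With $m$ polls per round and independent rewards, Algorithm 1 has regret $\tilde O(\sqrt{NKT/m})$, and we prove a matching lower bound. The two leading terms of Jones et al. are the endpoints $m=1$ and $m=N$ of this trade-off. We attain both efficiently and without their additive terms.
* With one poll per round, Algorithm 2 has core regret $\tilde O(\sqrt{KT})$ and takes constant amortized time per round. The bound does not involve $N$, even logarithmically, and needs no assumption on the means.

**Table 1.** Fair algorithms and the feedback they use. A star marks bounds for independent rewards (unnecessary when $m=1$).

| Objective | Regret bound | Polls per round | Efficient | Reference |
|---|---|---|---|---|
| NSW | $\tilde O(\sqrt{NKT}+NK)$ | $N$ | ✓ | Jones et al. |
| NSW* | $\tilde O(\sqrt{KT}+N^2K)$ | $N$ | ✗ | Jones et al. |
| NSW* | $\tilde O(\sqrt{NKT/m})$ | any $m$ | ✓ | Theorem 4.6 |
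| Geometric mean | $\tilde O(K^{2/N}T^{1-1/N}+K)$ | $N$ | ✓ | Zhang et al. |
| Geometric mean | $\tilde O(K^{1/N}T^{1-1/N})$ | $1$ | ✓ | Theorem 4.6 |
| Core | $\tilde O(\sqrt{KT})$ | $1$ | ✓ | Theorem 4.9 |

## 2 Other related works

Nash welfare has also been studied in reinforcement learning (Mandal and Gan 2022) and dueling bandits (Ahmed and Ghasemi 2026). Caiata, Blair and Larson (2026) use full reward vectors to learn a core-stable policy for a different utility, the probability of one's favorite arms.

Several works in social choice limit the information taken from voters. Cheng et al. (2019) compute stable lotteries over committees by asking sampled voters to compare committees. Ge et al. (2026) estimate moments of a population of linear utilities from a few comparisons per voter. In our setting the answers are noisy, they concern only the arm just pulled, and the learner pays for every pull.

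Algorithm 1 uses mirror descent with the log-barrier (Foster et al. 2016; Wei and Luo 2018). Its device of repeating a trial until it succeeds is related to geometric resampling (Neu and Bartók 2013). Its analysis uses the observation of Jones et al. that a large Nash product forces a small total dissatisfaction.

Algorithm 2 is a sampled version of the update of Cover (1984), in the spirit of stochastic EM (Celeux and Diebolt 1985), with Laplace's add-one smoothing. The telescoping and log-convexity argument for the noiseless update appears in Lin, Cheng and Li (2021). We add a polling procedure and a stopping rule under which that argument survives one-bit feedback.

## 3 Preliminaries

Let $K\ge2$, $T\ge4$ and $1\le m\le N$. Pulling arm $a$ produces a reward vector in $[0,1]^N$, drawn from a fixed distribution independently of the past. Agent $j$'s reward has mean $\mu_{j,a}$. The rewards are *independent* if each of these vectors has independent coordinates.

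In round $t$ the learner chooses a policy $\pi_t$, which is a distribution over arms, and pulls $a_t\sim\pi_t$. She *polls* at most $m$ agents and sees only their rewards. Our algorithms independently round each observed reward $r$ to a Bernoulli($r$) *answer*. This preserves means and independence, so we treat rewards as binary.

Write $u_j(\pi)=\sum_a\pi_a\mu_{j,a}$ and $F(\pi)=\prod_ju_j(\pi)$. Let $\pi^\star$ maximize $F$, and put $F^\star=F(\pi^\star)$. The NSW regret and its geometric-mean version are
$$R_T=\sum_{t=1}^T\big(F^\star-F(\pi_t)\big),\qquad R^{\rm geo}_T=\sum_{t=1}^T\big((F^\star)^{1/N}-F(\pi_t)^{1/N}\big).$$

Let $V_j=\sum_tu_j(\pi_t)$ be the utility accumulated by agent $j$. The *core regret* is
$$R_T^{\rm core}=\max_{\emptyset\ne S\subseteq[N]}\ \max_{q}\ \min_{j\in S}\Big(\frac{|S|}{N}\,T\,u_j(q)-V_j\Big),$$
where $q$ ranges over policies. It is the largest gain that some coalition, knowing the means, could secure for all its members using its share of the rounds. For $N=1$ it is the classical regret.

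## 4 Algorithms

> **Algorithm 1. Fair multi-agent bandit with $m$ polls per round**
>
> **Input:** $K,N,T,m$. Set $\xi=\sqrt{NK/(mT)}$, $\sigma=1/\xi+2\ln(NT)$, $\theta=\min\{m,17\sigma\}$ and $D=K\ln(NT)$.
>
> 1. *Screening.* Pull each arm once and poll a uniformly random set of $m$ agents. Discard the arm if more than $3\sigma$ of them answer $0$. Let $\mathcal A$ be the set of remaining arms. (If it is empty, play arbitrarily.)
> 2. Set $\eta=1/(2\theta)$ and $W=0$, and let $\pi$ be uniform on $\mathcal A$. Repeat steps 3–6, called a *phase*, until round $T$.
> 3. Pull $a_0\sim\pi$ and poll a uniformly random set of $m$ agents. Let $J$ be those who answer $0$. If $|J|>\theta$, replace $J$ by $\emptyset$.
> 4. Keep pulling fresh arms from $\pi$, and poll each $j\in J$ in every round until she answers $1$. Let $b_j$ be the arm on which she does.
> 5. Let $z=\sum_{j\in J}(e_{b_j}-e_{a_0})$, where $e_a$ is the $a$-th unit vector. Replace $\pi$ by the distribution $\pi'$ on $\mathcal A$ with $1/\pi'_a=(1-\eta z_a)/\pi_a+\nu$, where $\nu$ is the normalizing scalar.
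> 6. Add $|J|^2$ to $W$. If $\eta^2W\ge D$, halve $\eta$, set $W=0$, and reset $\pi$ to be uniform on $\mathcal A$.

For $m=1$ the rule is simple. Ask a random agent. If she is unhappy, stay with her until she is happy, and then move probability from the first arm to the one that pleased her.

Since $|\eta z_a|\le1/2$, the scalar $\nu$ exists and is unique. Finding it is a one-dimensional monotone root search, and the algorithm stores $O(K+m)$ numbers.

**Overall approach:** The gradient of $\ln F$ has coordinates $\sum_j\mu_{j,a}/u_j(\pi)$, and we cannot afford to estimate the $N$ denominators. We do not need to. The first arm that pleases agent $j$ equals $a$ with probability exactly $\pi_a\mu_{j,a}/u_j(\pi)$, so waiting performs the division. Subtracting $e_{a_0}$ makes satisfied agents contribute nothing, which keeps the variance small whenever $F$ is large.

The remaining difficulty is that the algorithm learns once per phase but pays once per round. We show that long phases occur only when the current policy is far from optimal or $F^\star$ is small. In the first case the phase makes correspondingly more progress. In the second case each round costs little.

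### 4.1 Analysis

We assume that $F^\star>0$, since otherwise both regrets vanish. We also assume independent rewards. For $m=1$ this loses no generality, because the law of the observations depends only on the means.

Put $u_j^\star=u_j(\pi^\star)$, $v=\min_ju^\star_j$, $\rho=m/N$ and $h=1+\ln(1/F^\star)$, and define
$$L_a=\sum_j(1-\mu_{j,a}),\qquad \Lambda=\sum_j\Big(\frac1{u_j^\star}-1\Big),\qquad \Delta(\pi)=\sum_j\Big(\frac{u_j^\star}{u_j(\pi)}-1\Big).$$
The inequalities $1+\sum y_j\le\prod(1+y_j)$ for $y_j\ge0$ and $1-u\le\ln(1/u)$ give
$$1+\Lambda\le1/F^\star,\qquad \Lambda\le h/v.\tag{1}$$

The first lemma shows that $\Delta$ controls every quantity we need. All lemmas are proved in Appendix B.

**Lemma 4.1.** *Every arm in the support of $\pi^\star$ has $L_a\le\Lambda$. If $F(\pi)>0$ and $\Delta=\Delta(\pi)$, then*

*(a) $0\le\ln(F^\star/F(\pi))\le\Delta$ and $\sum_a\pi_a(L_a-\Lambda)_+\le\Delta$;*

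*(b) $u_j(\pi)\le(2+\Delta)u_j^\star$ for every $j$;*

*(c) $\sum_j(1/u_j(\pi)-1)\le\Delta+(2+\Delta)\Lambda$.*

Call the screening *clean* if $\mathcal A$ contains the support of $\pi^\star$ and $\rho L_a\le8\sigma$ for all $a\in\mathcal A$. Since $\rho L_a\le m$ always holds, a clean screening gives $\rho L_a\le\theta$ on $\mathcal A$.

**Lemma 4.2.** *If $m=1$, the screening is always clean. If $F^\star\ge\xi$, it is clean with probability at least $1-K(NT)^{-2}$. After a clean screening, the replacement in step 3 has conditional probability at most $(NT)^{-2}$ in every phase.*

The next three lemmas are conditional on any clean outcome of the screening. For the analysis, let the last phase run to completion. Let $n$ be the number of phases, and let $\Delta_s$ and $J_s$ be the values of $\Delta(\pi)$ and $J$ in phase $s$. Define
$$\Gamma=\mathbb E\sum_{s\le n}\Delta_s,\qquad Q=\sum_{s\le n}|J_s|^2,\qquad n_1=|\{s\le n:\Delta_s\le1\}|.$$
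Only finitely many policies are reachable in $T$ phases, and each has full support on $\mathcal A$. Hence $\Gamma<\infty$.

**Lemma 4.3.** $\rho\Gamma\le36\theta D+32\sqrt{D\,\mathbb EQ}$.

This is a bound per phase. The following lemma converts it into a bound per round.

**Lemma 4.4.** $\mathbb E\sum_{t=K+1}^T\big(1-F(\pi_t)/F^\star\big)\le(2+3\rho\Lambda)\Gamma$.

Finally, a large $\Lambda$ raises the variance of a phase, but it also reduces the number of phases.

**Lemma 4.5.** *If $v\ge1/T$, then $(1+\rho/v)\,\mathbb En_1\le17T$ and $\mathbb EQ\le\rho(17h^2T+\theta h\Gamma)$.*

**Theorem 4.6.** *If $m=1$, or if the rewards are independent, Algorithm 1 satisfies*
$$\mathbb ER_T=O\big(\sqrt{NKT/m}\;\ln^2(NT)\big).$$
*If $m=1$ and $N\ge2$, it also satisfies*
$$\mathbb ER^{\rm geo}_T=O\big((K\ln(NT))^{1/N}\,T^{1-1/N}\big).$$
*The implied constants are absolute.*

*Proof.* The first bound is $O(\xi T\ln^2(NT))$. It is trivial if $F^\star<\xi$ or $\xi\ln(NT)>1$, so assume neither holds. Then $v\ge F^\star\ge\xi\ge T^{-1/2}$. It follows that $h=O(\ln(NT))$, $\theta=O(1/\xi)$ and $K\le\xi^2T\le\xi T$.

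The screening rounds cost at most $K$. By Lemma 4.2, unclean screenings contribute at most $1$ to the expected regret. After a clean screening, Lemmas 4.3 and 4.5 give
$$\Gamma\le\frac{36\theta D}{\rho}+32h\sqrt{\frac{17DT}{\rho}}+32\sqrt{\frac{\theta hD}{\rho}\,\Gamma}.$$
The last term is at most $\Gamma/2+512\,\theta hD/\rho$. Since $D/\rho=\xi^2T\ln(NT)$, we obtain
$$\Gamma=O\big(\theta hD/\rho+h\sqrt{DT/\rho}\big)=O\big(\xi T\ln^2(NT)\big).$$
By Lemma 4.4 and (1), the phases cost at most $F^\star(2+3\rho\Lambda)\Gamma\le3\Gamma$ in expectation. This proves the first bound.

For the second bound we have $\rho=1/N$ and $\theta=1$, and the screening is clean. Put $x=N^3D/T$. Since $N^{3/N}\le3$, it suffices to prove $\mathbb ER_T^{\rm geo}=O(Tx^{1/N})$. This is immediate if $v\le x$, because $F^\star\le v$.

Suppose then that $v>x$, so that $v\ge1/T$. Since $|J_s|\le1$, we have $Q\le n\le n_1+\sum_s\Delta_s$. Lemma 4.5 therefore gives $\mathbb EQ\le17NvT+\Gamma$. Solving the inequality of Lemma 4.3 as before,
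$$\Gamma=O\big(N^2D+\sqrt{N^3DvT}\big)=O\big(T\sqrt{xv}\big).$$
Now $2+3\rho\Lambda\le3/v$, and $1-y^{1/N}\le1-y$ for $y\in[0,1]$. By Lemma 4.4,
$$\mathbb ER_T^{\rm geo}\le K+v^{1/N}\cdot\frac3v\,\Gamma=K+O\big(T\sqrt x\,v^{1/N-1/2}\big)=O(Tx^{1/N}).$$
The last step uses $N\ge2$, $x<v\le1$ and $K\le xT$. ∎

These bounds hold in expectation, as does that of Zhang et al. The bounds of Jones et al. hold with high probability.

### 4.2 An Algorithm for the Core with No Dependence on $N$

The second algorithm is built from *interviews*. An interview under policy $\pi$ starts by drawing a uniformly random agent. In each round it pulls $a\sim\pi$, polls that agent, and tosses an independent coin that shows heads with probability $\lambda$.

* On heads, the interview ends with outcome $\bot$.
* On tails with answer $1$, it ends with outcome $a$.
* On tails with answer $0$, it continues.

> **Algorithm 2. Learning the core from one bit per round**
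>
> **Input:** $K,T,\delta$. Set $\kappa=K+\ln(2T/\delta)$, $\ell=\ln(2K^2/\delta)$, $M=\lceil\frac14\sqrt{\ell T/\kappa}\,\rceil$, $B=\lfloor T/M\rfloor$ and $\lambda=2\kappa/B$. (If $T\le441\kappa\ell$, play arbitrarily instead.)
>
> 1. Let $\pi^1$ be uniform. For $s=1,\dots,M$, perform steps 2 and 3.
> 2. Play $\pi^s$ for a block of $B$ rounds. Conduct consecutive interviews until $K$ of them have ended in $\bot$ or the block is over.
> 3. Let $X_a$ be the number of these interviews with outcome $a$. Set $\pi_a^{s+1}=(1+X_a)/(K+\sum_bX_b)$.
> 4. Play arbitrarily in the last $T-MB$ rounds.

To sample from $\pi^{s+1}$, draw uniformly from a list holding one copy of each arm and every outcome of block $s$ other than $\bot$. The amortized time per round is thus constant. The algorithm uses the population only to draw a random agent.

Adding one to each count keeps arms from disappearing, but it dilutes the other counts. Stopping at exactly the $K$-th outcome $\bot$ makes these outcomes pay for the $K$ added counts.

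**Lemma 4.7.** *Draw independent outcomes from $\{\bot,1,\dots,K\}$ with probabilities $p_\bot>0,p_1,\dots,p_K$. Let $X_a$ count the outcomes $a$ before the $K$-th $\bot$, and let $\pi'_a=(1+X_a)/(K+\sum_bX_b)$. Then $\mathbb E[p_a/\pi'_a]\le1$ for every $a$.*

Define the *uncapped process* by steps 1–3, except that each block lasts exactly until its $K$-th outcome $\bot$.

**Lemma 4.8.** *Run the uncapped process with any $M\ge\ell$ and $0<\lambda\le1/2$. Let $\bar\pi=\frac1M\sum_{s=1}^M\pi^s$ and $\alpha=2\ell/M+6\lambda$. With probability at least $1-\delta/2$,*
$$\frac1N\sum_j\frac{u_j(q)}{u_j(\bar\pi)+\alpha}\le1\qquad\text{for every policy }q.\tag{2}$$

With $\alpha=0$, condition (2) is *proportional fairness*, the optimality condition for the Nash social welfare. It is stronger than membership in the core.

**Theorem 4.9.** *Let $\delta\in(0,1)$ and*
$$R=21\sqrt{\big(K+\ln(2T/\delta)\big)\,T\,\ln(2K^2/\delta)}.$$
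*For any number of agents and any reward distributions, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\frac1N\sum_j\frac{T\,u_j(q)}{V_j+R}\le1\qquad\text{for every policy }q.\tag{3}$$
*On this event, $R_T^{\rm core}\le R$ and $\prod_j\big((V_j+R)/T\big)\ge F^\star$.*

*Proof.* If $T\le441\kappa\ell$, then $R\ge T$ and (3) is trivial. Otherwise,
$$\ell\le\tfrac14\sqrt{\ell T/\kappa}\le M\le\tfrac12\sqrt{\ell T/\kappa},$$
so $T/M>42\kappa$. Hence $B\ge T/(2M)$ and $\lambda\le4\kappa M/T\le1/2$.

A block of the uncapped process exceeds $B$ rounds only if a Binomial$(B,\lambda)$ variable $H$ is less than $K$. This has probability at most
$$e^K\,\mathbb Ee^{-H}\le e^{K-B\lambda/2}=\delta/(2T).$$
Use the same interviews for Algorithm 2 and the uncapped process until such a block occurs. With probability at least $1-\delta$, they produce the same policies and (2) holds.

On that event, $V_j\ge MB\,u_j(\bar\pi)\ge Tu_j(\bar\pi)-M$. Therefore
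$$T\big(u_j(\bar\pi)+\alpha\big)\le V_j+25\kappa M+\frac{2\ell T}M\le V_j+(12.5+8)\sqrt{\kappa\ell T}\le V_j+R,$$
and (3) follows from (2).

Suppose that some $S$ and $q$ had $\frac{|S|}NTu_j(q)>V_j+R$ for all $j\in S$. Then the members of $S$ alone would contribute more than $1$ to the left side of (3). Hence $R_T^{\rm core}\le R$. The last claim is the AM–GM inequality applied to (3) with $q=\pi^\star$. ∎

The same process computes an approximate core policy of a known matrix in time independent of the number of agents.

**Corollary 4.10.** *Given access to the entries of $\mu\in[0,1]^{N\times K}$ and any $\alpha,\delta\in(0,1)$, one can find a policy satisfying (2) with probability at least $1-\delta$. The expected number of entry queries and arithmetic operations is $O(K\alpha^{-2}\ln(K/\delta))$.*

*Proof.* Run the uncapped process with $\lambda=\alpha/12$ and $M=\lceil4\ell/\alpha\rceil$, simulating each answer from one entry. A block takes $K/\lambda$ steps in expectation. Apply Lemma 4.8. ∎

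### 4.3 Lower Bounds

The standard argument of Auer et al. (2002), applied with means close to $1$, shows that our NSW and core bounds are tight up to logarithmic factors.

**Theorem 4.11.** *For each statement below and every algorithm, some instance satisfies that statement.*

*(a) With $m$ polls and independent rewards, $\mathbb ER_T\ge\frac1{64}\min\{T,\sqrt{NKT/m}\}$.*

*(b) With $N$ polls and arbitrary dependence, $\mathbb ER_T\ge\frac1{64}\min\{T,\sqrt{NKT}\}$.*

*(c) With $N$ polls and arbitrary dependence, $\mathbb ER_T^{\rm core}\ge\frac1{64}\min\{T,\sqrt{KT}\}$.*

*Proof.* (a) Let $\varepsilon=\frac14\min\{1,\xi\}$. In instance $0$, every reward is Bernoulli with mean $1-\frac1{2N}$. Let $T_i$ count the pulls of arm $i$, and choose $i$ with $\mathbb E_0T_i\le T/K$. In instance $i$, the means of that arm are raised to $1-\frac{1-\varepsilon}{2N}$.

We use the bound $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$ for Bernoulli laws. Each poll on arm $i$ then contributes at most $2\varepsilon^2/N$ to the divergence between the two instances. The total is at most $2m\varepsilon^2T/(NK)\le1/8$. By Pinsker's inequality, $\mathbb E_iT_i\le T/K+T/4\le3T/4$.

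In instance $i$, a policy giving probability $y$ to arm $i$ has welfare $(1-\frac{1-\varepsilon y}{2N})^N$. The derivative in $y$ is at least $\varepsilon/4$. Hence $\mathbb E_iR_T\ge\frac\varepsilon4\mathbb E_i[T-T_i]\ge\varepsilon T/16$.

(b) Give all agents the same realized reward. A round then reveals one Bernoulli variable, and the calculation applies with $m=1$.

(c) Take the instances for $N=1$ and copy the reward to all agents. The coalition $[N]$ shows that the core regret is at least the one-agent regret. ∎

One poll is not enough for every fairness objective. Consider the egalitarian welfare $\min_ju_j(\pi)$ with two arms and $N\ge2T$. Let all rewards be $1$, except that one uniformly random agent receives $0$ from one uniformly random arm. With probability at least $1/2$ she is never polled, and on that event the policies are independent of which arm is bad. The expected regret is therefore at least $T/4$, whereas full feedback solves the instance in one round.

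Theorem 4.9 concerns accumulated utilities. We leave open whether one poll per round also gives $\tilde O(\sqrt{KT})$ for the sum of the core violations of the individual policies $\pi_t$.

## References

* M. H. Ahmed and M. Ghasemi. Multi-user dueling bandits: A fair approach using Nash social welfare. arXiv:2605.01961, 2026.
* P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
* J. Caiata, C. Blair and K. Larson. Procedural fairness in multi-agent bandits. arXiv:2601.10600, 2026.
* G. Celeux and J. Diebolt. The SEM algorithm: A probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Comput. Statist. Quarterly*, 1985.
* Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. *EC*, 2019.
* T. Cover. An algorithm for maximizing expected log investment return. *IEEE Trans. Inf. Theory*, 1984.
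* B. Fain, A. Goel and K. Munagala. The core of the participatory budgeting problem. *WINE*, 2016.
* D. Foster, Z. Li, T. Lykouris, K. Sridharan and É. Tardos. Learning in games: Robustness of fast convergence. *NeurIPS*, 2016.
* L. Ge, D. Halpern, G. Kehne and Y. Vorobeychik. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.
* S. Hossain, E. Micha and N. Shah. Fair algorithms for multi-agent multi-armed bandits. *NeurIPS*, 2021.
* M. Jones, H. L. Nguyen and T. Nguyen. An efficient algorithm for fair multi-agent multi-armed bandit with low regret. *AAAI*, 2023.
* C.-M. Lin, H.-C. Cheng and Y.-H. Li. Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis. arXiv:2110.00747, 2021.
* D. Mandal and J. Gan. Socially fair reinforcement learning. arXiv:2208.12584, 2022.
* G. Neu and G. Bartók. An efficient algorithm for learning with semi-bandit feedback. *ALT*, 2013.
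* C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
* M. Zhang, R. Deo-Campo Vuong and H. Luo. No-regret learning for fair multi-agent social welfare optimization. *NeurIPS*, 2024.

## A Notations

| Symbol | Meaning |
|---|---|
| $m$, $\rho$ | Number and fraction of agents that may be polled per round |
| $u_j(\pi)$, $F(\pi)$ | Utility of agent $j$ and Nash social welfare |
| $v$, $h$ | $\min_ju_j^\star$ and $1+\ln(1/F^\star)$ |
| $L_a$ | Total dissatisfaction with arm $a$, $\sum_j(1-\mu_{j,a})$ |
| $\Lambda$, $\Delta(\pi)$ | $\sum_j(1/u_j^\star-1)$ and $\sum_j(u_j^\star/u_j(\pi)-1)$ |
| $n$, $n_1$ | Number of phases, and number of phases with $\Delta\le1$ |
| $M$, $B$, $\lambda$ | Number of blocks, block length and probability of heads |

## B Missing Proofs

We write $u_j$ for $u_j(\pi)$ when the policy is clear. Whether phase $s$ takes place is determined by the earlier phases, and $n\le T$. In the expectation of a sum over phases, we may therefore replace each term by its conditional expectation at the start of its phase.

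**Proof of Lemma 4.1.** The partial derivatives of $\ln F$ at $\pi^\star$ are $\sum_j\mu_{j,a}/u_j^\star$, and their $\pi^\star$-average is $N$. By optimality,
$$g_a:=N-\sum_j\mu_{j,a}/u_j^\star\ge0,$$
with equality on the support of $\pi^\star$. Also
$$g_a=\sum_j(1-\mu_{j,a})/u_j^\star-\Lambda\ge L_a-\Lambda.$$
This proves the first claim and shows that $g_a\ge(L_a-\Lambda)_+$.

Put $x_j=u_j^\star/u_j$. Part (a) follows from
$$0\le\sum_a\pi_ag_a=\sum_j(1-1/x_j)\le\sum_j\ln x_j\le\sum_j(x_j-1)=\Delta.$$
Next, $\sum_j(x_j+1/x_j-2)=\Delta-\sum_a\pi_ag_a\le\Delta$, and every summand is nonnegative. So both $x_j$ and $1/x_j$ are at most $2+\Delta$, which gives (b). For (c), sum the identity
$$1/u_j-1=(x_j-1)+x_j(1/u_j^\star-1)$$
over $j$ and use $x_j\le2+\Delta$. ∎

**Proof of Lemma 4.2.** If $m=1$, then $\rho L_a\le1<3\sigma$ for every arm and none is discarded.

In general, let $Y$ count the zeros when a uniformly random set $P$ of $m$ agents is polled on arm $a$. For every real $c$, independence and Maclaurin's inequality give
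$$\mathbb Ee^{cY}=\mathbb E\prod_{j\in P}\big(1+(e^c-1)(1-\mu_{j,a})\big)\le\Big(1+(e^c-1)\frac{L_a}N\Big)^m\le e^{(e^c-1)\rho L_a}.$$
Taking $c=1$ and $c=-1$,
$$\Pr[Y>y]\le e^{2\rho L_a-y},\qquad\Pr[Y\le y]\le e^{y-\rho L_a/2}.$$

Suppose that $F^\star\ge\xi$. By Lemma 4.1 and (1), an arm in the support of $\pi^\star$ has $\rho L_a\le\Lambda\le\sigma$, so it is discarded with probability at most $e^{-\sigma}$. An arm with $\rho L_a>8\sigma$ is kept with probability at most $e^{-\sigma}$. Since $e^{-\sigma}\le(NT)^{-2}$, a union bound gives the second claim.

The replacement in step 3 is impossible if $\theta=m$. Otherwise $\theta=17\sigma$, and every remaining arm has $\Pr[Y>\theta]\le e^{16\sigma-17\sigma}\le(NT)^{-2}$. ∎

**Proof of Lemma 4.3.** Let $\gamma=1/(NT)$, and let $q$ be the mixture of $\pi^\star$ and the uniform distribution on $\mathcal A$ with weights $1-\gamma$ and $\gamma$. For phase $s$, with policy $\pi$ and vector $z$, put $Y_s=\sum_{a\in\mathcal A}q_az_a/\pi_a$. We bound $\sum_sY_s$ from both sides.

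*Upper bound.* Let $\Phi(\pi)=\sum_{a\in\mathcal A}(q_a/\pi_a+\ln\pi_a)$. Step 5 gives $1-\nu\pi_a'=(1-\eta z_a)\pi'_a/\pi_a>0$. Since $|\eta z_a|\le1/2$,
$$\ln\frac{\pi_a'}{\pi_a}=\ln(1-\nu\pi_a')-\ln(1-\eta z_a)\le-\nu\pi'_a+\eta z_a+\eta^2z_a^2.$$
We have $\sum_az_a=0$ and $\sum_az_a^2\le2|J_s|^2$. Also $\sum_aq_a(1/\pi'_a-1/\pi_a)=\nu-\eta Y_s$. Together these give
$$\eta Y_s\le\Phi(\pi)-\Phi(\pi')+2\eta^2|J_s|^2.\tag{4}$$

Let $k=|\mathcal A|$. The uniform policy has $\Phi=k-k\ln k$, and every policy has $\Phi\ge\sum_a(1+\ln q_a)\ge k+k\ln(\gamma/k)$. Between two resets, $\Phi$ therefore falls by at most $D$, while $\eta^2W$ stays below $D+1/4$. By (4), the phases that use a given $\eta$ contribute at most $4D/\eta$ to $\sum_sY_s$.

The total is thus at most $8D/\eta$ for the last value of $\eta$ used. Either this value is $1/(2\theta)$, or the preceding reset gives $4\eta^2Q\ge D$. Hence
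$$\sum_sY_s\le16\theta D+16\sqrt{DQ}.\tag{5}$$

*Lower bound.* Condition on the start of phase $s$. By Lemma 4.2 and $(NT)^{-2}\le\rho\gamma$,
$$\Pr[j\in J_s]\ge\rho(1-u_j)-\rho\gamma.\tag{6}$$
Given $j\in J_s$, the arm $b_j$ equals $b$ with probability $\pi_b\mu_{j,b}/u_j$. So $q_{b_j}/\pi_{b_j}$ has conditional mean $u_j(q)/u_j$. Moreover,
$$\mathbb E\big[\mathbf 1\{j\in J_s\}\,q_{a_0}/\pi_{a_0}\big]\le\rho\sum_aq_a(1-\mu_{j,a})=\rho(1-u_j(q)).$$
Summing over $j$ and using $u_j(q)\ge(1-\gamma)u_j^\star$ and $\gamma\le1/4$,
$$\mathbb EY_s\ge\rho\Big((1-\gamma)\sum_j\frac{u_j(q)}{u_j}-N\Big)\ge\rho\big((1-2\gamma)(N+\Delta_s)-N\big)\ge\rho\Big(\frac{\Delta_s}2-\frac2T\Big).$$
Sum over the phases and apply (5) and Jensen's inequality. This gives $\rho\Gamma/2-2\le16\theta D+16\sqrt{D\,\mathbb EQ}$. The lemma follows since $\theta D\ge1$. ∎

**Proof of Lemma 4.4.** Agent $j$ belongs to $J_s$ with probability at most $\rho(1-u_j)$. She is then polled for $1/u_j$ further rounds in expectation. By Lemma 4.1(c), the expected length of phase $s$ is at most
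$$1+\rho\sum_j(1/u_j-1)\le(1+\Delta_s)+(2+\Delta_s)\rho\Lambda.$$
By Lemma 4.1(a), each of its rounds has $1-F(\pi)/F^\star\le\min\{1,\Delta_s\}$. The product of these two bounds is at most $(2+3\rho\Lambda)\Delta_s$. Sum over the phases. ∎

**Proof of Lemma 4.5.** If $v\ge1/6$, the first claim follows from $n_1\le T$. Otherwise fix $j$ with $u_j^\star=v$. In a phase with $\Delta_s\le1$, Lemma 4.1(b) gives $u_j\le3v\le1/2$. By (6), we then have $j\in J_s$ with probability at least $\rho/4$.

Every phase with $\Delta_s\le1$ and $j\in J_s$, except possibly the last, contains a round $t\le T$ in which $u_j(\pi_t)\le3v$ and $j$ answers $1$. The expected number of such rounds is at most $3vT$. Thus
$$\tfrac\rho4\,\mathbb En_1\le3vT+1\le4vT.$$
Together with $n_1\le T$, this proves the first claim.

For the second claim, condition on the start of phase $s$. By Lemma 4.1(a),
$$\sum_a\pi_aL_a=\sum_j(1-u_j)\le\ln(1/F(\pi))\le h-1+\Delta_s.$$
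If $\Delta_s>1$, it follows that $\mathbb E|J_s|^2\le\theta\,\mathbb E|J_s|\le\rho\theta h\Delta_s$.

Now let $\Delta_s\le1$. Two given agents are both polled with probability at most $\rho^2$, and their answers are independent given the arm. We use $L_a^2\le\Lambda L_a+L_a(L_a-\Lambda)_+$, the bound $\rho L_a\le\theta$, and Lemma 4.1(a) to get
$$\mathbb E|J_s|^2\le\sum_a\pi_a(\rho L_a+\rho^2L_a^2)\le\rho h(1+\rho\Lambda)+\rho\theta\Delta_s.$$
By (1), $1+\rho\Lambda\le h(1+\rho/v)$. Summing over both kinds of phases gives
$$\mathbb EQ\le\rho h^2(1+\rho/v)\,\mathbb En_1+\rho\theta h\Gamma,$$
and the first claim completes the proof. ∎

**Proof of Lemma 4.7.** For $x\in\mathbb Z_{\ge0}^K$, write $|x|=\sum_bx_b$. The last outcome is $\bot$ and the earlier ones may come in any order, so
$$\Pr[X=x]=\frac{(K-1+|x|)!}{(K-1)!\,\prod_bx_b!}\;p_\bot^K\prod_bp_b^{x_b}.$$
It follows that
$$\Pr[X=x]\cdot\frac{p_a(K+|x|)}{1+x_a}=\Pr[X=x+e_a].$$
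Summing over $x$ gives $\mathbb E[p_a/\pi_a']=\Pr[X_a\ge1]\le1$. ∎

**Proof of Lemma 4.8.** Put $\varepsilon=\lambda/(1-\lambda)\le2\lambda$ and
$$G_a(\pi)=\frac1N\sum_j\frac{\mu_{j,a}}{u_j(\pi)+\varepsilon}.$$
The interviews under a policy $\pi$ are independent. Each has outcome $a$ with probability
$$\frac1N\sum_j\frac{(1-\lambda)\pi_a\mu_{j,a}}{\lambda+(1-\lambda)u_j(\pi)}=\pi_aG_a(\pi).$$
By Lemma 4.7, the ratio $\pi^s_aG_a(\pi^s)/\pi_a^{s+1}$ has mean at most $1$ given the earlier blocks. The product of these ratios over $s\le M$ therefore has mean at most $1$. This product telescopes to
$$\frac{\pi^1_a}{\pi_a^{M+1}}\prod_{s=1}^MG_a(\pi^s)\ge\frac1K\prod_{s=1}^MG_a(\pi^s).$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every arm satisfies $\prod_sG_a(\pi^s)\le2K^2/\delta=e^\ell$.

On this event, the AM–GM inequality in the denominators, followed by Hölder's inequality, gives
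$$G_a(\bar\pi)\le\frac1N\sum_j\prod_{s=1}^M\Big(\frac{\mu_{j,a}}{u_j(\pi^s)+\varepsilon}\Big)^{1/M}\le\prod_{s=1}^MG_a(\pi^s)^{1/M}\le e^{\ell/M}.$$
Since $M\ge\ell$, we have $e^{\ell/M}\le1+2\ell/M\le3$. Hence $e^{\ell/M}(u_j(\bar\pi)+\varepsilon)\le u_j(\bar\pi)+\alpha$. This proves (2) for $q=e_a$, and the general case follows by linearity in $q$. ∎
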